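# Local KL Entropy Determines Minimax Rates under Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional density estimation under logarithmic loss is the statistical problem behind logistic regression and next-token prediction. Known entropy methods determine its minimax risk only up to logarithmic factors. Bilodeau, Foster and Roy asked for a characterization that captures these factors, and noted that none is known even without covariates. We give one. Let $\Lambda(r)$ be the logarithm of the number of Kullback–Leibler (KL) balls of radius $r/2$ needed to cover a KL ball of radius $r$ in the class, and let $\rho(n)$ be the radius at which $1+\Lambda(r)$ meets $nr$. For every class with finite minimax risk $R_n$, the sequences $R_n+1/n$ and $\rho(n)$ satisfy exactly the same bounds of the form $O(n^{-\alpha}\log^\beta n)$. They agree up to a constant factor whenever either decays regularly. If some context is uninformative, as the origin is in a linear model, they agree up to an absolute constant for every $n$. We assume no bound on densities or likelihood ratios. The main step is a rounding lemma that turns random KL covers into finite ones by representing KL balls as half-spaces with a margin.

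## 1 Introduction

Language models and probabilistic classifiers are trained and evaluated with the logarithmic loss. When the model class contains the true conditional distribution, the excess loss of a predictor is its KL divergence from the truth. A basic question is which property of the class determines how fast this divergence can decrease.

Let $\mathcal X$ be a space of contexts and $(\mathcal Y,\lambda)$ a measure space of labels. A *predictor* $g$ assigns a probability density $g(x,\cdot)$ on $\mathcal Y$ to each context $x$. A *design* is a distribution $\mu$ on $\mathcal X$. We write
$$D_\mu(f\|g):=\mathbb E_{x\sim\mu}\,\mathrm{KL}(f(x,\cdot)\,\|\,g(x,\cdot)).$$

**Definition 1.1 (Minimax KL risk).** Let $\mathcal F$ be a nonempty class of predictors. An estimator receives $n$ independent pairs with $x_i\sim\mu$ and $y_i\sim f(x_i,\cdot)$. It returns a predictor $\hat f$, which need not lie in $\mathcal F$. The minimax risks for unknown and known design are
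$$R_n:=\inf_{\hat f}\sup_{\mu}\sup_{f\in\mathcal F}\mathbb E\,D_\mu(f\|\hat f),\qquad R_n^\circ:=\sup_{\mu}\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,D_\mu(f\|\hat f)\le R_n .$$

The definition covers two settings. If $\mathcal X$ is a single point, it is the classical density estimation problem studied by Yang and Barron [YB99]. For general $\mathcal X$, it is the distribution-free problem studied by Bilodeau, Foster and Roy [BFR23].

In both settings, the general upper and lower bounds differ by logarithmic factors. The gap is real: among classes whose entropy grows like $\log(1/\varepsilon)$, some have risk of order $1/n$ and others have risk at least of order $(\log n)/n$. Section 3.5 of [BFR23] poses the open question of finding a finer characterization that captures this dependence. We show that the following quantity does.

**Definition 1.2 (Local KL entropy).** Let $B_\mu(g,r):=\{f\in\mathcal F: D_\mu(f\|g)\le r\}$, where the center $g$ is any predictor. Let $N_\mu(S,r)\ge1$ be the least number of such balls of radius $r$ that cover $S\subseteq\mathcal F$. The local KL entropy and the critical radius are
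$$\Lambda(r):=\sup_{\mu,\,g}\ \log N_\mu\big(B_\mu(g,r),\,r/2\big),\qquad \rho(t):=\sup\{r>0:\ 1+\Lambda(r)\ge tr\},$$
where $\mu$ ranges over finitely supported designs and $t>0$.

For a metric, the analogous quantity goes back to Le Cam and Birgé [LC73, Bir83]. Their theory uses the triangle inequality twice. It turns a large covering number into a packing for the lower bound, and it turns tests into an estimator for the upper bound. KL divergence has no triangle inequality, so both steps need replacements.

**Our contributions:**

- We prove that local KL *covering* numbers bound the minimax risk from below for every class (Theorem 4.1).
- We prove a corresponding upper bound that needs no knowledge of the design (Theorem 4.2). Together, the two bounds determine the minimax rate, including its logarithmic factors (Theorem 4.3).
- We deduce that knowing the design does not improve the worst-case rate (Remark 4.4).
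- We obtain the rate $M/n$ for mixtures of $M$ arbitrary predictors. For $d$-parameter autoregressive softmax models with horizon $T$ and logits bounded by $B$, we obtain $d\log((2+B)T)/n$, and show that the factor $\log B$ is necessary (Section 5).

**Comparison with Previous Works.** The bounds of [BFR23] use global empirical Hellinger entropy, require boundedness, and lose logarithmic factors. Local Hellinger entropy gives sharp rates when KL divergence is comparable to squared Hellinger distance on the class [YB99, JPW23]. In general, no function of the Hellinger distances can do so (Fact 4.5).

The closest upper bound is in Section 6.1 of Compton et al. [CLM+26]. They locate the target in a Hellinger ball, cover that ball in KL divergence, and aggregate the cover. We keep this two-stage plan, but localize in KL divergence itself. This gives a recursion for the minimax risk that our lower bound can match.

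**Roadmap.** Section 2 reviews related work and Section 3 fixes notation. Section 4 states the main results, and Section 5 applies them. Section 6 outlines the proofs. Sections 7 and 8 discuss open questions and conclude. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Entropy and Minimax Rates

Yang and Barron [YB99] bound the KL risk by global KL covering numbers. Their lower bound matches for sufficiently rich classes on which KL divergence behaves like a squared metric. Jia, Polyanskiy and Wu [JPW23] prove such a comparison for compactly supported Gaussian mixtures and deduce a characterization by local entropy. Empirical entropy was used to handle unknown designs in regression [RST17], and later under logarithmic loss [BFR23].

### 2.2 Aggregation under Logarithmic Loss

The progressive mixture rule [Bar87, YB99, Cat04] averages Bayesian predictions over time. We use it with a prior that depends symmetrically on the training and test contexts. This device goes back to leave-one-out prediction [HLW94], and was developed for exponential weights in [QRZ24].

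For logistic regression with norm bound $B$, known bounds include $O(d\log(Bn)/n)$ [FKL+18] and $O((d+B^2)/n)$ [MG22]. Unlike ours, both allow misspecification. Autoregressive models are studied in Hellinger distance in [FBM24], and under the KL loss of the final token in [DMM26].

### 2.3 Fractional Covers and Half-Space Nets

Running an estimator on data from a reference distribution produces a random, or *fractional*, cover. This form of Fano's method is developed in [CFH+24]. Rounding a fractional cover is an $\varepsilon$-net problem, as in geometric range searching [HW87]. Our half-spaces lie in an infinite-dimensional space, so we use a margin bound [BM02] in place of VC dimension.

## 3 Preliminary

### 3.1 Notations

Logarithms are natural, and $[n]:=\{1,\dots,n\}$. We write $\bar R_n:=R_n+1/n$. The symbols $\lesssim_\kappa$ and $\asymp_\kappa$ hide factors that depend only on $\kappa$. Both $R_n$ and $\rho(t)$ are nonincreasing, and $\rho(t)\ge 1/t$.

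The measure $\lambda$ is $\sigma$-finite on a countably generated $\sigma$-algebra. Predictors and estimators are jointly measurable. Our upper bound chooses a cover as a function of the data, and we make the customary assumption that this choice can be made measurably. The assumption is vacuous when $\mathcal X$ and $\mathcal Y$ are countable. The lower bound does not use it.

### 3.2 Regular Rates and Null Contexts

**Definition 3.1 (Regular sequence).** Let $\kappa\in(0,1]$. A sequence $(a_n)$ is *$\kappa$-regular* if, for all large $n$, it is positive, finite and nonincreasing, and $a_{2n}\ge\kappa a_n$.

Every rate $n^{-\alpha}(\log n)^\beta(\log\log n)^\gamma$ with $\alpha>0$ is regular.

**Definition 3.2 (Null context).** A context $x_0$ is *null* if $f(x_0,\cdot)$ is the same for all $f\in\mathcal F$.

## 4 Main Results on the Minimax Risk

We begin with the lower bound, which holds even when the estimator knows the design.

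**Theorem 4.1 (Lower bound).** For every class $\mathcal F$ and every $n\ge1$,
$$\rho(60n)\le\max\{24R_n^\circ,\ 1/n\}.$$

The upper bound says that fresh data shrinks the risk by any desired factor until the critical radius is reached.

**Theorem 4.2 (Upper bound).** For every class $\mathcal F$, all integers $m,n\ge0$ and every $t>0$,
$$R_{m+n}\le\rho(t)+\frac{t}{n+1}\big(\rho(t)+4R_m\big).\tag{1}$$
In particular, for $n\ge1$ and $\eta\in(0,1]$,
$$R_{2n}\le\eta R_n+2\rho(\eta n/4).\tag{2}$$

Combining the two gives the characterization.

**Theorem 4.3 (Characterization of the minimax rate).** Let $\mathcal F$ be any class such that $R_n<\infty$ for some $n$.

- **Part 1.** For every $\kappa$-regular sequence $(a_n)$,
$$\limsup_n \frac{\bar R_n}{a_n}\ \asymp_\kappa\ \limsup_n\frac{\rho(n)}{a_n}.$$
Thus $\bar R_n=O(a_n)$ if and only if $\rho(n)=O(a_n)$, and likewise for $o(a_n)$.
- **Part 2.** If either $(\bar R_n)$ or $(\rho(n))$ is $\kappa$-regular, then $\bar R_n\asymp_\kappa\rho(n)$ for all large $n$.
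- **Part 3.** If $\mathcal F$ has a null context, then for every $n\ge1$,
$$\frac{\rho(n)}{1440}\ \le\ R^\circ_n+\frac1n\ \le\ R_n+\frac1n\ \le\ 257\,\rho(n).$$

The finiteness hypothesis holds for every finite label set, since $R_0\le\log|\mathcal Y|$. It also holds for bounded densities on a label space of finite measure.

**Remark 4.4.** The proof of Part 1 also applies to $R_n^\circ+1/n$. Hence unlimited unlabeled data cannot improve a regular worst-case rate of order at least $1/n$. With a null context, Part 3 gives this up to an absolute constant at every sample size.

The next fact explains why the entropy must be measured in KL divergence.

**Fact 4.5 (Hellinger geometry is not enough).** For all $n,M\ge2$, there are two classes of $M$ densities with identical pairwise Hellinger distances such that $R_n\ge(\log M)/(4n)$ for the first and $R_n\le4/n$ for the second.

## 5 Extension on Mixtures and Softmax Models

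Our rounding lemma also lets us bound $\Lambda$ by comparing volumes. We give two applications.

**Theorem 5.1 (Mixtures of arbitrary predictors).** If $\mathcal F$ is the convex hull of $M$ predictors, then $R_n\le CM/n$ for an absolute constant $C$.

For a single context, this rate is due to [CLM+26]. Theorem 5.1 allows covariates with an unknown design.

For the second application, let $\mathcal A$ be a finite vocabulary and $\mathcal Y=\mathcal A^T$. Given features $\phi(s,a)\in\mathbb R^d$ and a bounded set $\Theta\subset\mathbb R^d$, define
$$f_\theta(x,y):=\prod_{j=1}^Tp_\theta(y_j\mid x,y_{<j}),\qquad p_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle .$$

**Theorem 5.2 (Autoregressive softmax models).** Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, and assume $|\langle\theta,\phi(s,a)\rangle|\le B$ for all $\theta\in\Theta$ and all $s,a$. There are absolute constants $C,c,B_0>0$ such that:

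- **Part 1.** $R_n\le Cd\log((2+B)T)/n$ for all $n\ge1$.
- **Part 2.** For all $d\ge3$ and $B\ge B_0$, some such model with $T=1$ and $|\mathcal A|=2$ has $R_n\ge cd(\log B)/n$ for all $n\ge dB$.

Part 1 controls the KL divergence of the whole sequence. It has no factor $\log n$ and no dependence on the vocabulary size.

## 6 Technical Overview

Section 6.1 describes the rounding lemma. Sections 6.2 and 6.3 describe the lower and upper bounds.

### 6.1 Rounding a Random Cover

**Lemma 6.1 (Rounding, informal version of Lemma C.1).** Suppose a random predictor lands within KL divergence $r/12$ of each fixed member of a ball of radius $r$ with probability at least $e^{-L}$. Then $e^{O(L+1)}$ fixed balls of radius $r/2$ cover that ball.

Up to terms that depend only on $f$ or only on $q$, the divergence $D_\mu(f\|q)$ is bilinear in $f$ and $\log q$. The centers that cover $f$ therefore form a half-space, and we need a small set of centers that meets all these half-spaces.

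The obstacle is that $f$ and $q$ may have enormous values on rare labels. We clip both relative to the *mean* of the random predictor, at two different thresholds. Clipping costs only a constant factor in the radius. It leaves half-spaces with normalized margin $e^{-O(L+1)}$, which have nets of size $e^{O(L+1)}$ in any dimension.

### 6.2 From an Estimator to a Cover

Suppose an estimator has risk at most $r/24$. Feed it data from the center of a ball of radius $r$. By a change of measure, it still succeeds for each member of the ball with probability $e^{-O(nr+1)}$. Rounding then gives $\Lambda(r)=O(nr+1)$.

### 6.3 From Covers to an Estimator

Definition 1.2 allows arbitrary centers, so each ball in a cover can itself be covered. Above the critical radius $\rho(t)$, the entropies of successive covers are bounded by a geometric series. A target at divergence $\Delta$ from a preliminary estimate can thus be described to accuracy $\rho(t)$ with $O(t\Delta+t\rho(t))$ nats. This cost is linear in $\Delta$, so only the *expected* risk of the preliminary estimate matters. The progressive mixture rule converts the description length into (1).

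## 7 Discussion and Future Work

Our results concern the expected risk. High-probability KL bounds behave differently: even for $M$ densities, the optimal rate is $\log M\cdot\log(1/\delta)/n$ [CLM+26]. It would be useful to find the confidence-dependent form of $\rho$. Another question is whether a comparable characterization exists for the excess logarithmic loss of a misspecified class.

## 8 Conclusion

The minimax rate under logarithmic loss is given by the fixed point of the local KL covering entropy, with or without covariates. This identifies the logarithmic factors that global entropy and Hellinger entropy leave undetermined.

# Appendix

**Roadmap.** Section A states the limitations of our results. Section B collects basic tools. Section C proves the rounding lemma. Sections D and E prove the lower and upper bounds, and Section F combines them. Section G proves the applications.

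## A Limitations

We treat well-specified models, and our estimator is not computationally efficient. We do not distinguish between rates faster than $1/n$.

Without a null context, $\rho$ also does not describe stretches of $n$ on which the risk falls faster than any polynomial. For example, take the distributions $\frac12\delta_0+\frac12\delta_i$ for $i\in[M]$. Such a distribution lies within divergence $r$ of $g$ only if $4g(0)g(i)\ge e^{-2r}$. A ball therefore has at most $e^{2r}$ members, so $\rho(t)\le1/(t-2)$ for all $t>2$ and all $M$. On the other hand, the all-zero sample forces $R_n\ge2^{-n-1}\log M$. Hence the term $\eta R_n$ in (2) cannot be deleted. Taking $M=\infty$ shows that Theorem 4.3 needs its finiteness hypothesis.

## B Background

### B.1 Unnormalized Divergences

For $a,b\ge0$, let $\ell(a,b):=a\log(a/b)-a+b$, with $\ell(0,b)=b$ and $\ell(a,0)=\infty$ for $a>0$. Given a design $\mu$, integrals are with respect to $\mu\otimes\lambda$. For nonnegative integrable $u,v$, put
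$$D(u\|v):=\int\ell(u,v),\qquad H^2(u,v):=\int(\sqrt u-\sqrt v)^2 .$$
On predictors, $D=D_\mu$. The Hellinger distance $H$ obeys the triangle inequality, and $H^2$ is convex in each argument.

**Fact B.1.** The following hold.

- **Part 1.** $\ell$ is nonnegative, jointly convex and zero on the diagonal. Hence it is nondecreasing as either argument moves away from the other.
- **Part 2.** $(\sqrt a-\sqrt b)^2\le\ell(a,b)\le(a-b)^2/b$ for $b>0$. In particular, $H^2\le D$.
- **Part 3.** $\ell(a,z)=\ell(a,b)+\ell(b,z)-(a-b)\log(z/b)$ for $b,z>0$.
- **Part 4.** Let $f$ be a predictor, and let $v(x,\cdot)$ have mass $m_x\in(0,\infty)$. Dividing $v(x,\cdot)$ by $m_x$ does not increase $D(f\|v)$.

*Proof.* Part 1 is standard. For Part 2, apply $\log z\le z-1$ at $z=\sqrt{b/a}$ and at $z=a/b$. Part 3 follows by expanding. In Part 4, the divergence decreases by $\mathbb E_\mu[m_x-1-\log m_x]\ge0$. ∎

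### B.2 Nets for Half-Spaces with a Margin

**Lemma B.2 (Half-space nets).** Suppose that:

- $\Phi$ is a random vector in a separable Hilbert space, and $\mathcal U$ is a set of vectors in that space.
- $\Phi$ and all members of $\mathcal U$ have squared norm at most $A$.
- $\Pr[\langle U,\Phi\rangle\le z]\ge p>0$ for every $U\in\mathcal U$.
- $\varepsilon>0$ and $N>(2A/(\varepsilon p))^2$.

Then there are outcomes $\Phi_1,\dots,\Phi_N$ such that every $U\in\mathcal U$ has $\langle U,\Phi_i\rangle\le z+\varepsilon$ for some $i$.

*Proof.* Let $\psi$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\varepsilon,\infty)$, and be linear in between. Draw independent copies $\Phi_i$ and independent uniform signs $\xi_i$. Then
$$
\begin{aligned}
\mathbb E\sup_{U}\Big(\mathbb E\psi(\langle U,\Phi\rangle)-\frac1N\sum_i\psi(\langle U,\Phi_i\rangle)\Big)
&\le\frac2N\,\mathbb E\sup_U\sum_i\xi_i\psi(\langle U,\Phi_i\rangle)\\
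&\le\frac{2}{\varepsilon N}\,\mathbb E\sup_U\Big\langle U,\sum_i\xi_i\Phi_i\Big\rangle\\
&\le\frac{2A}{\varepsilon\sqrt N}<p,
\end{aligned}
$$
where the first step is symmetrization, the second is the contraction inequality for the $(1/\varepsilon)$-Lipschitz function $\psi$ [SB14, Lemmas 26.2 and 26.9], and the third is Cauchy–Schwarz. So for some sample, $\sum_i\psi(\langle U,\Phi_i\rangle)>0$ for all $U\in\mathcal U$. ∎

## C Rounding a Random KL Cover

**Lemma C.1 (Rounding, formal version of Lemma 6.1).** Suppose that:

- $\mu$ is a finitely supported design and $S\subseteq B_\mu(g,r)$.
- $0<\varepsilon\le r$ and $L\ge0$.
- $q$ is a random predictor with $\Pr[D_\mu(f\|q)\le\varepsilon]\ge e^{-L}$ for every $f\in S$.

Then
$$\log N_\mu(S,6\varepsilon)\le6L+4\log(r/\varepsilon)+25 .$$
In particular, if $\varepsilon=r/12$, then $\log N_\mu(S,r/2)\le6L+35$.

*Proof.* Assume that $S$ is nonempty. Let $G_f$ be the event $D(f\|q)\le\varepsilon$.

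**Step 1: A reference predictor.** On $G_f$ we have $H(q,g)\le\sqrt\varepsilon+\sqrt r\le2\sqrt r$. Conditioning on the event $H(q,g)\le2\sqrt r$ therefore does not decrease any $\Pr[G_f]$. So we may assume that this event always holds.

Let $b:=\mathbb E q$. Convexity gives $H(b,g)\le2\sqrt r$, and hence
$$H^2(q,b)\le16r,\qquad H^2(f,b)\le9r\quad(f\in S).\tag{3}$$
Put $K:=e^L$ and $q_f:=\mathbb E[q\mid G_f]$. Then
$$q_f\le Kb,\qquad D(f\|q_f)\le\varepsilon,\tag{4}$$
where the first bound uses $\Pr[G_f]\ge1/K$ and the second uses convexity. By (4), every $f\in S$ vanishes almost everywhere on $\{b=0\}$. We therefore work on $\{b>0\}$.

Define the thresholds and the clipped functions by
$$\delta:=\frac{\varepsilon}{64r},\qquad K':=\frac{e^2K^2}{\delta},\qquad \tilde q:=\min\{\max\{q,\delta b\},Kb\},\qquad\tilde f:=\min\{f,K'b\}.$$
The function $\tilde q$ does not depend on $f$. Clipping moves each function toward $b$, so (3) also holds for $\tilde q$ and $\tilde f$.

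**Step 2: Good centers remain good.** We claim that, pointwise,
$$\ell(f,\tilde q)\le\ell(f,q)+\ell(f,q_f)+\delta b\,\mathbf 1\{q<\delta b\}.$$
This is clear where $\tilde q=q$. Where $q<\delta b$, replacing $q$ by $\delta b$ does not increase the logarithmic term of $\ell$, and it increases the linear term by at most $\delta b$. Where $q>Kb$, the value $\tilde q=Kb$ lies between $q_f$ and $q$, so convexity of $\ell(f,\cdot)$ applies.

On $\{q<\delta b\}$ we have $b\le4(\sqrt b-\sqrt q)^2$. By (3), the last term of the claim integrates to at most $64\delta r=\varepsilon$. Moreover, wherever $\tilde f\ne f$ we have $\tilde q\le\tilde f\le f$. By Part 1 of Fact B.1 and (4),
$$D(\tilde f\|\tilde q)\le D(f\|\tilde q)\le3\varepsilon\qquad\text{on }G_f.\tag{5}$$

**Step 3: Covering $\tilde f$ is enough.** Consider a point where $f>K'b$. Let $u:=\log(f/(Kb))$, so that $u\ge2+\log(K/\delta)$. For every outcome $q$,
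$$\ell(f,\tilde q)\le f\cdot\big(u+\log(K/\delta)\big)\le2f\cdot(u-1)\le2\ell(f,Kb)\le2\ell(f,q_f),$$
where the first step uses $\delta b\le\tilde q\le f$, the second uses the bound on $u$, the third uses the definition of $\ell$, and the last uses $q_f\le Kb\le f$. At all other points, $\tilde f=f$. By (4), for every outcome $q$,
$$D(f\|\tilde q)\le D(\tilde f\|\tilde q)+2\varepsilon.\tag{6}$$

**Step 4: Half-spaces.** Let $V:=64K'r$. We have
$$
\begin{aligned}
D(\tilde f\|b)\le\int\frac{(\tilde f-b)^2}{b}&\le4K'H^2(\tilde f,b)\le V,\\
D(b\|\tilde q)\le\int\frac{(b-\tilde q)^2}{\tilde q}&\le\frac4\delta H^2(\tilde q,b)\le V,\\
\int b\log^2(\tilde q/b)&\le\frac4\delta H^2(\tilde q,b)\le V.
\end{aligned}
$$
The first two lines use Part 2 of Fact B.1, the identity $(a-a')^2=(\sqrt a-\sqrt{a'})^2(\sqrt a+\sqrt{a'})^2$, and the clipping bounds. The third uses $|\log z|\le2|\sqrt z-1|/\sqrt\delta$ for $z\ge\delta$. The last step of each line uses (3) and $K'\ge1/\delta$.

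In the Hilbert space $L^2(b)\oplus\mathbb R^2$, define
$$U_f:=\Big(\frac{\tilde f}{b}-1,\ \frac{D(\tilde f\|b)}{\sqrt V},\ \sqrt V\Big),\qquad\Phi_q:=\Big(-\log\frac{\tilde q}{b},\ \sqrt V,\ \frac{D(b\|\tilde q)}{\sqrt V}\Big).$$
Both vectors have squared norm at most $3V$. By Part 3 of Fact B.1,
$$\langle U_f,\Phi_q\rangle=D(\tilde f\|\tilde q).$$

**Step 5: A net.** By (5), Lemma B.2 applies with $A=3V$, $z=3\varepsilon$ and $p=1/K$. It gives outcomes $q_1,\dots,q_N$ with
$$N\le2\Big(\frac{6VK}{\varepsilon}\Big)^2=2\Big(24576\,e^2K^3\,\frac{r^2}{\varepsilon^2}\Big)^2\le e^{6L+25}\Big(\frac r\varepsilon\Big)^4,$$
such that each $f\in S$ has $D(\tilde f\|\tilde q_i)\le4\varepsilon$ for some $i$. By (6), $D(f\|\tilde q_i)\le6\varepsilon$. Each $\tilde q_i(x,\cdot)$ has mass in $[\delta,K]$, so Part 4 of Fact B.1 turns the $\tilde q_i$ into the required predictors. ∎

## D Lower Bound

*Proof of Theorem 4.1.* Assume $R^\circ_n<\infty$, and let $r>\max\{24R_n^\circ,1/n\}$. Fix a finitely supported design $\mu$ and a predictor $g$. Choose an estimator $\hat f$ whose risk under $\mu$ is at most $r/24$ for all $f\in\mathcal F$.

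Let $P_f$ and $P_g$ be the laws of the sample when the labels follow $f$ and $g$. For $f\in B_\mu(g,r)$, let $G_f$ be the event $D_\mu(f\|\hat f)\le r/12$. Then
$$nr\ \ge\ \mathrm{KL}(P_f\|P_g)\ \ge\ P_f(G_f)\log\frac1{P_g(G_f)}-\log2\ \ge\ \frac12\log\frac1{P_g(G_f)}-\log2,$$
where the first step uses independence, the second is data processing applied to the indicator of $G_f$, and the third is Markov's inequality.

So under $P_g$, the random predictor $\hat f$ satisfies Lemma C.1 with $\varepsilon=r/12$ and $L=2nr+2\log2$. Taking the supremum over $\mu$ and $g$ gives
$$1+\Lambda(r)\le6L+36\le12nr+45<60nr,$$
where the last step uses $nr>1$. This holds for every $r>\max\{24R_n^\circ,1/n\}$, which proves the theorem. ∎

## E Upper Bound

We first build a prior around a preliminary estimate.

**Lemma E.1 (Local prior).** Suppose that:

- $t>0$ and $s>\rho(t)$.
- $\sigma$ is a finitely supported design and $g$ is a predictor.

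Then there is a probability distribution $w$ on a countable set of predictors with the following property. For each $f\in\mathcal F$ with $\Delta:=D_\sigma(f\|g)<\infty$, some $q$ satisfies
$$D_\sigma(f\|q)\le s\qquad\text{and}\qquad\log\frac1{w(q)}\le ts+4t\Delta .$$

*Proof.* Since $s>\rho(t)$, we have $ts>1$, and $\Lambda(r)\le tr-1$ for all $r\ge s$. Let $r_i:=2^is$ for $i\ge0$.

Cover $B_\sigma(g,r_i)$ by balls of radius $r_{i-1}$. Cover each of these by balls of radius $r_{i-2}$, and continue down to radius $s$. The resulting set of centers $\mathcal C_i$ satisfies
$$\log|\mathcal C_i|\le\sum_{j=1}^i(tr_j-1)=2tr_i-2ts-i,$$
with $\mathcal C_0=\{g\}$. Spread mass $2^{-i-1}$ uniformly over $\mathcal C_i$. Every $q\in\mathcal C_i$ then has
$$\log\frac1{w(q)}\le2tr_i-2ts+\log2\le2tr_i-ts .$$
Take the least $i$ with $r_i\ge\Delta$, and a center $q\in\mathcal C_i$ that covers $f$. If $i=0$, the bound equals $ts$. Otherwise $r_i\le2\Delta$, and the bound is at most $4t\Delta$. ∎

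*Proof of Theorem 4.2.* We may assume that $R_m$ and $\rho(t)$ are finite. Fix $R'>R_m$ and $s>\rho(t)$. Use the first $m$ examples to compute a predictor $g$ with worst-case risk at most $R'$. Denote the remaining examples by $(x_j,y_j)_{j\in[n]}$.

To predict at a context $x_{n+1}$, proceed as follows.

1. Let $\sigma$ be the empirical distribution of $x_1,\dots,x_{n+1}$.
2. Let $w$ be the prior of Lemma E.1, chosen as a function of $(g,\sigma)$ only.
3. For $0\le j\le n$, let $w_j(q)\propto w(q)\prod_{l\le j}q(x_l,y_l)$ and $p_j:=\sum_qw_j(q)\,q$. If the posterior is undefined, use $w_j=w$.
4. Output $\hat f(x_{n+1},\cdot):=\frac1{n+1}\sum_{j=0}^np_j(x_{n+1},\cdot)$.

Let $x_{n+1}\sim\mu$ be independent of the sample, and put $\Delta:=D_\sigma(f\|g)$. The contexts in $\sigma$ are independent of $g$, so $\mathbb E\Delta\le R'$. In particular, $\Delta$ is finite almost surely. Let $q^*$ be the predictor that Lemma E.1 provides for $f$. Then
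$$
\begin{aligned}
(n+1)\,\mathbb ED_\mu(f\|\hat f)
&\le\sum_{j=0}^n\mathbb E\,\mathrm{KL}\big(f(x_{n+1},\cdot)\,\|\,p_j(x_{n+1},\cdot)\big)\\
&=\sum_{j=0}^n\mathbb E\,\mathrm{KL}\big(f(x_{j+1},\cdot)\,\|\,p_j(x_{j+1},\cdot)\big)\\
&=\mathbb E\,\mathrm{KL}\Big(\bigotimes_{l=1}^{n+1}f(x_l,\cdot)\ \Big\|\ \sum_qw(q)\bigotimes_{l=1}^{n+1}q(x_l,\cdot)\Big)\\
&\le\mathbb E\Big[(n+1)D_\sigma(f\|q^*)+\log\frac1{w(q^*)}\Big]\\
&\le(n+1)s+ts+4tR'.
\end{aligned}
$$
The first step is convexity. For the second, $p_j$ depends only on $g$, $\sigma$ and the first $j$ examples, and swapping $x_{j+1}$ with $x_{n+1}$ changes none of these. The third step is the chain rule, conditional on $g$ and all the contexts. The fourth keeps only the term $q^*$ of the mixture. The last is Lemma E.1.

Letting $s\downarrow\rho(t)$ and $R'\downarrow R_m$ gives (1). Taking $m=n$ and $t=\eta n/4$ gives (2). ∎

## F Characterization of the Rate

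We first solve the recursion when the critical radius is bounded by a function that decays no faster than $1/t$.

**Lemma F.1 (Solving the recursion).** Suppose that:

- $R_0<\infty$.
- $\beta:(0,\infty)\to(0,\infty)$ is nonincreasing, and $t\beta(t)$ is nondecreasing.
- $\rho(t)\le\beta(t)$ for all $t>0$.

Then $R_n\le256\,\beta(n)$ for all $n\ge1$. In particular, if $R_0<\infty$ and $\Lambda(r)\le\Lambda_0$ for all $r$, then $R_n\le256(1+\Lambda_0)/n$.

*Proof.* Apply (1) with $m=n=0$ and $t=1/8$. This gives $R_0\le\frac98\beta(1/8)+\frac12R_0$, so $R_1\le R_0\le18\beta(1)$.

By (2) with $\eta=1/4$,
$$R_{2n}\le R_n/4+2\beta(n/16)\le R_n/4+64\beta(2n).$$
Since $\beta(n)\le2\beta(2n)$, induction gives $R_n\le128\beta(n)$ when $n$ is a power of two. Rounding a general $n$ down to a power of two costs a factor $2$. For the last claim, take $\beta(t)=(1+\Lambda_0)/t$. ∎

Next, a null context forces the required regularity.

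**Lemma F.2 (Dilution).** If $\mathcal F$ has a null context $x_0$, then:

- **Part 1.** $\Lambda$ is nonincreasing and $t\rho(t)$ is nondecreasing.
- **Part 2.** If $R_n<\infty$ for some $n$, then $R_0<\infty$.

*Proof.* **Proof of Part 1.** Fix $\mu,g,r$ and $\alpha\in(0,1]$. Let $\mu':=\alpha\mu+(1-\alpha)\delta_{x_0}$. Obtain $g'$ from $g$ by using the common label density at $x_0$. Then $B_\mu(g,r)\subseteq B_{\mu'}(g',\alpha r)$.

Since $D_{\mu'}\ge\alpha D_\mu$, a cover of radius $\alpha r/2$ under $\mu'$ is a cover of radius $r/2$ under $\mu$. Hence $\Lambda(\alpha r)\ge\Lambda(r)$. It follows that $\rho(t/\alpha)\ge\alpha\rho(t)$.

**Proof of Part 2.** Take an estimator with worst-case risk $R'<\infty$. Let $g$ be its mean output given that all $n$ contexts equal $x_0$. This predictor does not depend on $f$. Using the design $\frac12(\delta_{x_0}+\delta_x)$ and convexity, we get $\mathrm{KL}(f(x,\cdot)\|g(x,\cdot))\le2^{n+1}R'$ for all $f$ and $x$. ∎

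*Proof of Theorem 4.3.* For a $\kappa$-regular sequence and large $n$, changing the index by a bounded factor changes the value by a bounded factor. We use this throughout. By Theorem 4.1, $\rho(t)$ is finite for large $t$.

**Proof of Part 1.** For $n\ge60$ and $n':=\lfloor n/60\rfloor$, Theorem 4.1 gives $\rho(n)\le24(R^\circ_{n'}+1/n')$. Hence
$$\limsup_n\frac{\rho(n)}{a_n}\lesssim_\kappa\limsup_n\frac{R_n^\circ+1/n}{a_n}\le\limsup_n\frac{\bar R_n}{a_n}.$$

Conversely, suppose that $A:=\limsup_n\rho(n)/a_n$ is finite, and let $u_n:=R_n/a_n$. By (2) with $\eta=\kappa/2$, for large $n$,
$$u_{2n}\le\frac{u_n}2+\frac{2\rho(\kappa n/8)}{a_{2n}}.$$
The last term has limit superior $\lesssim_\kappa A$, and $u_n$ is finite for large $n$. Therefore $\limsup_ju_{2^j}\lesssim_\kappa A$. For large $j$ and $2^j\le n<2^{j+1}$, we have $u_n\le u_{2^j}/\kappa$. Together with $1/n\le\rho(n)$, this proves Part 1.

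**Proof of Part 2.** Suppose that $(\rho(n))$ is $\kappa$-regular. Part 1 with $a_n=\rho(n)$ gives $\bar R_n\lesssim_\kappa\rho(n)$ for large $n$. Theorem 4.1 gives $\rho(n)\lesssim_\kappa\rho(60n)\le24\bar R_n$.

Suppose instead that $(\bar R_n)$ is $\kappa$-regular. Part 1 with $a_n=\bar R_n$ gives $\rho(n)\lesssim_\kappa\bar R_n$ for large $n$. By (2) and $\rho(t)\ge1/t$,
$$\kappa\bar R_n\le\bar R_{2n}\le\frac\kappa2\bar R_n+3\rho(\kappa n/8).$$
Apply this with $kn$ in place of $n$, where $k:=\lceil8/\kappa\rceil$. We obtain $\bar R_n\lesssim_\kappa\bar R_{kn}\le(6/\kappa)\rho(n)$.

**Proof of Part 3.** Lemma F.2 and Theorem 4.1 give
$$\rho(n)\le60\rho(60n)\le1440(R_n^\circ+1/n).$$
Lemma F.2 also shows that $R_0<\infty$ and that $\rho$ is finite everywhere. Lemma F.1 with $\beta=\rho$ then gives $R_n\le256\rho(n)$. Adding $1/n\le\rho(n)$ completes the proof. ∎

*Proof of Fact 4.5.* The first class consists of $P_i:=(1-\frac1n)\delta_0+\frac1n\delta_i$ for $i\in[M]$. Distinct members have $H^2=2/n$. The sample is all zeros with probability at least $1/4$, and the estimate $g$ is then the same for every $i$. The average of $\mathrm{KL}(P_i\|g)$ over $i$ is minimized at $g=\frac1M\sum_iP_i$, where it equals $(\log M)/n$.

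The second class consists of the Gaussians $\mathcal N(se_i,I_M)$, where $e^{-s^2/4}=1-1/n$. Distinct members again have $H^2=2-2e^{-s^2/4}=2/n$. The constant estimate $\mathcal N(0,I_M)$ has risk $s^2/2\le4/n$. ∎

## G Proofs of the Applications

Both upper bounds use the following observation. Let $W$ be a bounded convex set of affine dimension at most $d$, let $\theta\in W$, and let $\tau\in(0,1)$. A uniform point of $W$ lies in $(1-\tau)\theta+\tau W$ with probability at least $\tau^d$.

### G.1 Mixtures

*Proof of Theorem 5.1.* We first show that if $h\ge g/2$, then pointwise
$$\ell(f,h)\le\ell(f,g)+9(\sqrt f-\sqrt h)^2.\tag{7}$$
If $f\le4h$, this follows from Part 2 of Fact B.1. If $f>4h$, then
$$\ell(f,h)\le\ell(f,g)+f\log2+h\le\ell(f,g)+f,$$
and $f\le4(\sqrt f-\sqrt h)^2$.

Write $f_v$ for the mixture with weights $v$. Fix a nonempty ball $B_\mu(g,r)$. Its set of weights $W$ is convex. Let $\tau:=1/888$, draw $v'$ uniformly from $W$, and set $q:=(1-\tau)f_{v'}+\tau g$.

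Fix $v\in W$. With probability at least $\tau^M$, we have $v'=(1-\tau)v+\tau u$ for some $u\in W$. In that case,
$$q=(1-\tau)^2f_v+\tau(2-\tau)h,\qquad h:=\frac{(1-\tau)f_u+g}{2-\tau}\ge\frac g2 .$$
The triangle inequality and convexity give $H^2(f_v,h)\le4r$. Therefore
$$D(f_v\|q)\le2\tau D(f_v\|h)\le2\tau(r+36r)=r/12,$$
where the first step is convexity and the second is (7).

Lemma C.1 gives $\Lambda(r)\le6M\log888+35$. The uniform mixture shows that $R_0\le\log M$, so Lemma F.1 completes the proof. ∎

### G.2 Softmax Models

*Proof of Theorem 5.2.* **Proof of Part 1.** Fix a nonempty ball $B_\mu(g,r)$. Let $W_0\subseteq\Theta$ be its set of parameters, and let $W$ be the convex hull of $W_0$. Fix $\theta\in W_0$. Write $\mathbb E_\theta$ for the expectation over $x\sim\mu$ and $y\sim f_\theta(x,\cdot)$, and put $s_j:=(x,y_{<j})$. Define the convex function
$$Q(v):=\sum_{j=1}^T\mathbb E_\theta\ \mathrm{Var}_{a\sim p_\theta(\cdot\mid s_j)}\langle v,\phi(s_j,a)\rangle .$$

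Let $\theta'\in W_0$. At a fixed state, let $p,p'$ be the next-token distributions under $\theta,\theta'$. The function $\langle\theta'-\theta,\phi\rangle$ differs from $z:=\log(p'/p)$ by a constant, and $|z|\le4B$. Since $|z|\le(2+|z|)\,|e^{z/2}-1|$, its variance under $p$ is at most $(2+4B)^2H^2(p,p')$.

Let $P,P'$ be the laws of $s_j$ under $\theta,\theta'$, and write $Pp$ for the joint law of a state and a token. Then
$$\sqrt{\mathbb E_\theta H^2(p,p')}=H(Pp,Pp')\le H(Pp,P'p')+H(P',P)\le2H(f_\theta,f_{\theta'})\le4\sqrt r,$$
where the second step is the triangle inequality, the third is data processing, and the last holds because both predictors lie in the ball. Hence
$$Q(\theta'-\theta)\le16(2+4B)^2Tr.$$
By convexity, this bound extends to all $\theta'\in W$.

Let $\tau:=1/(14(2+4B)\sqrt T)$ and $\theta'\in W$. At a fixed state, let $Z$ be $\langle\theta'-\theta,\phi\rangle$ minus its mean under $p$. Then $|\tau Z|\le4B\tau\le1$. The next-token divergence from $\theta$ to $\theta+\tau(\theta'-\theta)$ is
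$$\log\mathbb E_pe^{\tau Z}\le\tau^2\,\mathbb E_pZ^2,$$
using $e^z\le1+z+z^2$ for $z\le1$. By the chain rule,
$$D_\mu\big(f_\theta\,\|\,f_{\theta+\tau(\theta'-\theta)}\big)\le\tau^2Q(\theta'-\theta)\le r/12 .$$

So a uniform parameter from $W$ satisfies Lemma C.1 with $L=d\log(1/\tau)$. Since $R_0\le4BT<\infty$, Lemma F.1 proves Part 1.

**Proof of Part 2.** Let $k:=\lfloor d/3\rfloor$ and $N:=\lfloor B^{1/3}\rfloor$. The contexts are the pairs $(l,j)\in[k]\times[N]$, together with a null context whose features are zero.

For each $i\in[N]^k$, define $f_i$ by giving label $0$ the logit $0$ and label $1$ the logit $-(j-i_l)^2\log N$. This logit is linear in the features $(1,j,j^2)$, placed in the $l$-th block of three coordinates. Its magnitude is at most $B$. Label $1$ has probability $1/2$ when $j=i_l$, and probability at most $1/N$ otherwise.

Let $\mu$ be uniform on $[k]\times[N]$, and let $g$ give label $1$ probability $1/N$ everywhere. In each block, the context $j=i_l$ has divergence at most $\frac12\log N$ from $g$. Each other context has divergence at most $-\log(1-1/N)\le1/(N-1)$. Hence every $f_i$ lies in $B_\mu(g,r)$, where
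$$r:=\frac{\frac12\log N+1}{N}.$$

Now let $q$ be any predictor. Write $q_{l,j}$ for its probability of label $1$, and put $S_l:=\sum_jq_{l,j}$. We keep only the terms of $D$ with label $1$, and use
$$\ell(\tfrac12,z)\ge\tfrac12\log(1/z)+z-1,\qquad\ell(a,z)\ge(\sqrt a-\sqrt z)^2\ge z/2-a.$$
The sum of the divergences of $f_i$ from $q$ over block $l$ is then at least
$$\frac12\log\frac1{q_{l,i_l}}+\frac{S_l}2-2\ \ge\ \frac12\log\frac{S_l}{q_{l,i_l}}-2 .$$
So $D_\mu(f_i\|q)\le r/2$ implies
$$\prod_{l=1}^k\frac{q_{l,i_l}}{S_l}\ge N^{-k/2}e^{-5k}.$$
These products sum to $1$ over $i\in[N]^k$. A ball of radius $r/2$ therefore contains at most $N^{k/2}e^{5k}$ of the $N^k$ predictors. For $B_0$ large enough, this gives $\Lambda(r)\ge\frac k4\log N$.

Finally, $n\ge dB$ implies that $r':=k\log N/(4n)$ is at most $r$. By Lemma F.2, $\Lambda(r')\ge nr'$, so $\rho(n)\ge r'$. Part 3 of Theorem 4.3 gives
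$$R_n\ge\frac{k\log N}{5760\,n}-\frac1n,$$
which is at least $cd(\log B)/n$ when $B_0$ is a sufficiently large absolute constant. ∎
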